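\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Order}{\mathrm{O}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\diam}{\mathrm{diam}}

\title{Swap Games on Trees with Local Information: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{swap game}, the vertices of a graph are players who exchange one
incident edge for another in order to reduce their total distance, or their
maximum distance, to the other players.
Yoshimura and Yamauchi (2019) studied \emph{pessimistic} players, who see the
graph only up to distance $k$ and move only when they gain in every graph
consistent with what they see.
For such players, moving one at a time from an $n$-vertex tree, they proved
that in both versions of the game
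(i) an equilibrium is reached after $\Order(n^3)$ swaps for every $k$,
(ii) the Price of Anarchy over trees is $\Theta(n)$ for $k \leq 3$, and
(iii) it is constant for $k \geq 4$.
We give a short, self-contained proof of this theorem.
For the maximum distance, convergence and its rate follow together from one
integer potential, $n^2$ times the diameter plus the social cost.
One family of trees gives (ii) for both versions, and the first few vertices
of one longest path give (iii) for both versions.
\end{abstract}

\section{Introduction}

Many communication networks have no designer. Their links are chosen by the
participants, each of whom wants to be close to the others.
The \emph{network creation game} of Fabrikant et al.~\cite{FLMPS03} models
this process with players who buy edges at a fixed price.
The \emph{swap game} of Alon et al.~\cite{ADHL13} dispenses with the price
and allows a player only to replace one incident edge by another.
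A player minimizes the sum of its distances in the \emph{SUM-SG} and the
largest of its distances in the \emph{MAX-SG}.
The usual questions are whether selfish moves come to an end, and how much
worse than the optimum an equilibrium can be.
The latter ratio is the \emph{Price of Anarchy (PoA)}.

A participant in a large network rarely knows all of it.
Bil\`o et al.~\cite{BGLP16} therefore considered players who see only their
$k$-neighborhood and expect the worst of the remainder.
Yoshimura and Yamauchi~\cite{YY19} brought these \emph{pessimistic} players
into the swap game and found that, on trees, the quality of equilibria changes
abruptly between $k=3$ and $k=4$.
Their proof treats the two cost functions separately and relies on the
convergence analyses for players with global information~\cite{KL13,L11}.
The purpose of this paper is to prove their theorem directly.

\subsection{Our results}

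We prove the following statement. Its terms are defined in
Section~\ref{s:prelim}.

\begin{theorem}[Yoshimura and Yamauchi~\cite{YY19}]
\label{t:main}
Consider the SUM-SG or the MAX-SG on trees with $n \geq 3$ vertices, played by
pessimistic players with $k$-local information who move one at a time.
\begin{enumerate}
\item[(i)] For every $k \geq 1$, an equilibrium is reached after fewer than
$n^3$ swaps, whichever improving swaps are chosen.
\item[(ii)] For $k=1,2,3$, the PoA is $\Theta(n)$.
\item[(iii)] For $k \geq 4$, every equilibrium tree of the SUM-SG is a star
and the PoA is $1$, while every equilibrium tree of the MAX-SG has diameter at
most three and the PoA is less than $3/2$.
\end{enumerate}
\end{theorem}

The proof uses no earlier result on these games. It is simpler than the
existing one in three places.
\begin{itemize}
\item Convergence of the MAX-SG was obtained in two stages. The sorted vector
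of costs was shown to decrease lexicographically~\cite{KL13,YY19}. The swaps
were then counted by a second argument~\cite{KL13}, which invokes the first
stage, the diameter bound for equilibria, and properties of center vertices.
We replace both stages by one observation: unless a swap reduces the diameter,
the old and new trees share a longest path, and then nobody's cost rises.
\item For $k=3$, the proof in~\cite{YY19} characterizes the unhappy players of
the SUM-SG, checks one family of trees against this characterization, and
analyzes another family for the MAX-SG. We verify one degree condition, which
makes a tree an equilibrium of both games.
\item For $k \geq 4$, the proof in~\cite{YY19} has a separate lemma for each
game that searches for a suitable path, one of them by induction. We use an
arbitrary longest path for both games.
\end{itemize}

\subsection{Related works}

For players with global information, Alon et al.~\cite{ADHL13} proved that
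equilibrium trees have diameter at most two in the SUM-SG and at most three in
the MAX-SG. Convergence on trees in $\Order(n^3)$ swaps is due to
Lenzner~\cite{L11} for the SUM-SG and to Kawald and Lenzner~\cite{KL13} for
the MAX-SG. Cord-Landwehr and Lenzner~\cite{CL15} studied another form of
locality, in which a player may test a local move before committing to it.

Several of our ingredients come from these papers and from~\cite{YY19}.
Theorem~\ref{t:sum} is Lenzner's potential argument, included for
completeness.
Two facts behind Theorem~\ref{t:max} appear in the full version
of~\cite{KL13}: all players on the mover's side of the removed edge gain
(Corollary~2.3 there), and a swap that preserves the diameter harms nobody
(in the proof of Lemma~2.10 there). Our contribution is to deduce the second
from the first in a few lines, which makes the lexicographic stage unnecessary.
The trees in Theorem~\ref{t:small} are those constructed in~\cite{YY19} for
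the SUM-SG. The swaps in Theorem~\ref{t:large} are also those of~\cite{YY19},
and the comparison of two opposite swaps goes back to~\cite{ADHL13}.
Lemma~\ref{l:ends} is folklore.

The paper~\cite{YY19} also contains results on less pessimistic players and on
best response cycles, which we do not revisit.

\subsection{Organization}

Section~\ref{s:prelim} describes the model. Section~\ref{s:conv} proves part
(i) of Theorem~\ref{t:main}, and Section~\ref{s:poa} proves parts (ii) and
(iii). Section~\ref{s:concl} closes with a question.

\section{Preliminaries}
\label{s:prelim}

Graphs are finite, simple, and undirected. The players are the $n \geq 3$
vertices of a connected graph $G$. We write $d_G$ for the distance in $G$ and
$\diam(G)$ for the diameter. The \emph{cost} of a player $u$ is
\[
c_u(G)=\sum_{x} d_G(u,x) \ \text{ in the SUM-SG}, \qquad
c_u(G)=\max_{x} d_G(u,x) \ \text{ in the MAX-SG}.
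\]
Costs in a disconnected graph are infinite. The \emph{social cost} is
$SC(G)=\sum_u c_u(G)$.

A player $u$ with \emph{$k$-local information} \emph{sees} the vertices within
distance $k$ of it. The subgraph they induce is the \emph{view} of $u$.
A connected graph $H$, of any size, is \emph{compatible} with this view if $u$
has the same view in $H$ as in $G$. Shortest paths from $u$ to the vertices it
sees stay inside the view, so the following facts are immediate.
\begin{enumerate}
\item[(V1)] Both $G$ and the view itself are compatible.
\item[(V2)] In a compatible graph, every vertex seen by $u$ has the same
distance from $u$ as in $G$, and every vertex at distance less than $k$ from
$u$ has the same neighbors as in $G$.
\end{enumerate}

The \emph{swap} $(v,w)$ at $u$ replaces an edge $uv$ by a new edge $uw$, where
$w \neq u$ is a non-neighbor seen by $u$. We write $H'$ for the result of
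applying it to $H$. For a pessimistic player, the swap is \emph{improving} if
\[
c_u(H') < c_u(H) \quad \text{for every compatible graph } H.
\]
Each step of the game is one improving swap, and a graph with no improving
swap is an \emph{equilibrium}. The PoA is the largest social cost of an
$n$-vertex equilibrium tree divided by the smallest social cost of an
$n$-vertex tree.

This smallest cost is attained by the star. Indeed, every tree has exactly
$n-1$ pairs of vertices at distance one and at most one vertex adjacent to all
others, and the star has such a vertex and no distance above two. The social
cost of the star is $2(n-1)^2$ in the SUM-SG and $2n-1$ in the MAX-SG.

\section{Convergence for pessimistic players}
\label{s:conv}

\subsection{Views of radius at most two}

With very little information the game does not start at all.

\begin{theorem}
\label{t:two}
When $k \leq 2$, every connected graph is an equilibrium of both games.
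\end{theorem}
\begin{proof}
For $k=1$ there is no swap. For $k=2$, apply a swap $(v,w)$ at $u$ to the view
$H$ of $u$. The degree of $u$ stays the same. Its non-neighbors are at distance
exactly two in $H$ and at least two in $H'$, and $v$ is one of them in $H'$.
Hence $c_u(H') \geq c_u(H)$ in both games.
\end{proof}

\subsection{Convergence from a tree}

Let $k$ be arbitrary, and let an improving swap $(v,w)$ at $u$ turn a tree $G$
into $G'$. By (V1) we have $c_u(G')<c_u(G)$, so $G'$ is connected and is again
a tree. Let $A \ni u$ and $B \ni v,w$ be the vertex sets of the two components
of $G-uv$. Distances within $A$ and within $B$ do not change, and in both trees
\begin{equation}
\label{e:cut}
d(x,y)=d(x,u)+d(u,y) \qquad (x \in A,\ y \in B).
\end{equation}

\begin{theorem}
\label{t:sum}
In the SUM-SG, every sequence of improving swaps starting from a tree has
length less than $n^3$.
\end{theorem}
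\begin{proof}
By~\eqref{e:cut},
\[
SC(G)-SC(G') = 2|A| \sum_{y \in B}\bigl(d_G(u,y)-d_{G'}(u,y)\bigr)
= 2|A|\bigl(c_u(G)-c_u(G')\bigr)>0 .
\]
The social cost of a tree is a positive integer less than $n^3$.
\end{proof}

In the MAX-SG, a single longest path determines all costs.

\begin{lemma}
\label{l:ends}
If $p$ and $q$ are the ends of a longest path in a tree, then every vertex $y$
satisfies $\max_z d(y,z)=\max\{d(y,p),d(y,q)\}$.
\end{lemma}
\begin{proof}
Let $D=d(p,q)$, and let $m$ be the midpoint of the path, possibly the middle of
an edge. From any vertex $y$, the path to $p$ or the path to $q$ passes through
$m$, so $\max\{d(y,p),d(y,q)\}=d(y,m)+D/2$. The left side is at most $D$, so
all vertices lie within $D/2$ of $m$. Hence $d(y,z) \leq d(y,m)+D/2$ for all
$y$ and $z$.
\end{proof}

\begin{theorem}
\label{t:max}
In the MAX-SG, every sequence of improving swaps starting from a tree has
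length less than $n^3$.
\end{theorem}
\begin{proof}
On trees we have $0<SC<n^2$, so
\[
\Phi(G)=n^2\,\diam(G)+SC(G)
\]
is a positive integer less than $n^3$. We show that $\Phi(G')<\Phi(G)$. This is
clear if $\diam(G')<\diam(G)$, so assume that $\diam(G') \geq \diam(G)$.

Let $z$ be a vertex farthest from $u$ in $G$. The swap brings $z$ closer to
$u$, so $z \in B$. For every $x \in A$, the triangle inequality
and~\eqref{e:cut} give
\[
c_x(G') \leq d(x,u)+c_u(G') < d(x,u)+c_u(G) = d_G(x,z) \leq c_x(G).
\]
Thus every player in $A$ gains, and in particular has cost less than
$\diam(G')$ in $G'$. The ends $p,q$ of a longest path of $G'$ therefore lie in
$B$. Then $d_G(p,q)=\diam(G') \geq \diam(G)$, so the diameters are equal and
$p,q$ are also the ends of a longest path of $G$. By Lemma~\ref{l:ends}, each
$y \in B$ has the same cost $\max\{d(y,p),d(y,q)\}$ in both trees. Hence $SC$
decreases, and so does $\Phi$.
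\end{proof}

A sequence of improving swaps that cannot be extended ends in an equilibrium.
Theorems~\ref{t:sum} and~\ref{t:max} therefore prove
Theorem~\ref{t:main}(i), and show that equilibrium trees exist for all $n$ and
$k$.

\section{PoA for pessimistic players}
\label{s:poa}

We begin with $k \leq 3$. To rule out a swap, it is enough to exhibit one
compatible graph in which it does not pay.

\begin{lemma}
\label{l:three}
Let $G$ be a tree in which every non-leaf vertex either
\begin{enumerate}
\item[(a)] has degree three and no leaf neighbor, or
\item[(b)] has degree at least four and only neighbors of degree at most three.
\end{enumerate}
When $k=3$, $G$ is an equilibrium of both games.
\end{lemma}
\begin{proof}
Consider a swap $(v,w)$ at $u$, and let $H$ be the view of $u$. We may assume
that the path $P$ from $u$ to $w$ passes through $v$, since otherwise $H'$ is
disconnected. Then $v$ is not a leaf, so it has a neighbor $z$ outside $P$.
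The swap moves $v$, and all branches at $v$ that avoid $P$, farther from $u$ by
$d_G(v,w) \in \{1,2\}$.

In the MAX-SG we are done, because $c_u(H') \geq d_{H'}(u,z) \geq 3 \geq c_u(H)$.

In the SUM-SG, suppose first that $v$ satisfies (a). Then $z$ has a neighbor
$y \neq v$, which is at distance three from $u$. Attaching new leaves to $y$ in
$H$ keeps the graph compatible, and each of them moves farther from $u$. With
enough of these leaves, the swap raises the cost of $u$.

Suppose now that $v$ satisfies (b). Then $v$ and its neighbors outside $P$
cause a loss of at least three in $H$. If $d_G(v,w)=2$, the only vertex of $H$
that comes closer is $w$, by two. If $d_G(v,w)=1$, only $w$ and its neighbors
other than $v$ come closer, each by one, and these are at most three vertices
by (b). In either case $c_u(H') \geq c_u(H)$.
\end{proof}

\begin{theorem}
\label{t:small}
When $k \leq 3$, the PoA of both games is $\Theta(n)$.
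\end{theorem}
\begin{proof}
Distances between distinct vertices of a tree lie between $1$ and $n-1$, so the
PoA is at most $n-1$.

For the lower bound, let $n \geq 13$ and $\ell=\lfloor (n-8)/5 \rfloor$. Take a
path with $\ell$ vertices, and attach $\ell+2$ new vertices to it so that every
vertex of the path has degree three. Attach at least three leaves to each new
vertex so that there are $n$ vertices in all (Figure~\ref{f:tree}). This is
possible because $n \geq 5\ell+8$. The vertices of the path satisfy (a) and the
other non-leaf vertices satisfy (b). By Theorem~\ref{t:two} and
Lemma~\ref{l:three}, the tree is an equilibrium of both games.

The vertices of the path alone contribute $\Omega(\ell^3)$ to the social cost
in the SUM-SG and $\Omega(\ell^2)$ in the MAX-SG. Dividing by the social cost
of the star gives $\Omega(n)$ in both games.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.55]
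\draw (-2,0) -- (11,0);
\foreach \x in {0,3,6,9}{
  \draw (\x,0) -- (\x,-1);
  \foreach \s in {-0.8,0,0.8}{
    \draw (\x,-1) -- ++(\s,-1);
    \fill (\x,-1) ++(\s,-1) circle (2.5pt);
  }
  \fill (\x,0) circle (5pt);
  \draw[fill=white] (\x,-1) circle (5pt);
}
\foreach \s in {-0.8,0,0.8}{
  \draw (-2,0) -- (-3,\s);
  \fill (-3,\s) circle (2.5pt);
  \draw (11,0) -- (12,\s);
  \fill (12,\s) circle (2.5pt);
}
\draw[fill=white] (-2,0) circle (5pt);
\draw[fill=white] (11,0) circle (5pt);
\end{tikzpicture}
\caption{The equilibrium for $\ell=4$ and $n=28$. Large black vertices satisfy
(a), and white vertices satisfy (b).}
\label{f:tree}
\end{figure}

We turn to $k \geq 4$. Here we must control a swap in all compatible graphs,
including those with cycles. This is easy when the player sees that nothing is
hidden behind the vertices it moves away from.

\begin{lemma}
\label{l:short}
Let $uvw$ be a path in a tree $G$, and let $S$ be the vertex set of the
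component of $G-\{uv,vw\}$ containing $v$. Suppose that all vertices of $S$ are
at distance less than $k$ from $u$. Then, in every compatible graph $H$, the
swap $(v,w)$ at $u$ changes the distance from $u$ to a vertex $x$ as follows.
If $x \in S$, it grows by at most one. If $x \notin S$, it does not grow, and
it shrinks if some shortest $u$--$x$ path in $H$ begins with $uv$.
\end{lemma}
\begin{proof}
By (V2), the only edges of $H$ leaving $S$ are $uv$ and $vw$. Take any shortest
$u$--$x$ path in $H$. If it does not begin with $uv$, it survives the swap. If
it begins with $uv$ and $x \in S$, replace $uv$ by $uwv$. If it begins with
$uv$ and $x \notin S$, it must leave $S$ along $vw$, so it begins with $uvw$;
replace this part by $uw$.
\end{proof}

\begin{theorem}
\label{t:large}
When $k \geq 4$, every equilibrium tree of the SUM-SG is a star, and the PoA is
$1$. Every equilibrium tree of the MAX-SG has diameter at most three, and the
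PoA is less than $3/2$.
\end{theorem}
\begin{proof}
Let $x_0x_1\ldots x_D$ be a longest path in a tree $G$, with $D \geq 3$. For
$i=1,2$, let $S_i$ be the vertex set of the component containing $x_i$ after
the edges of this path are deleted. All vertices of $S_i$ are within distance
$i$ of $x_i$, since none is farther than $D$ from $x_D$. So $S_1$ lies within
distance two of $x_0$, and $S_2$ lies within distance three of $x_3$.
Lemma~\ref{l:short} thus applies to the swap $(x_1,x_2)$ at $x_0$, with
$S=S_1$, and to the swap $(x_2,x_1)$ at $x_3$, with $S=S_2$.

Consider the SUM-SG. The vertices of $S_2 \cup \{x_3\}$ are within distance
four of $x_0$. By (V2), their paths from $x_0$ in $G$ are shortest paths in
every graph compatible with the view of $x_0$. Hence the first swap always
gains at least $|S_2|+1-|S_1|$. Likewise $x_3$ sees $S_1 \cup \{x_0\}$, and the
second swap always gains at least $|S_1|+1-|S_2|$. These two bounds add up to
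two, so one of the swaps is improving. An equilibrium tree therefore has
diameter at most two. It is a star, and the PoA is $1$.

Consider the MAX-SG, and suppose that $D \geq 4$. By (V2), in every graph
compatible with its view, $x_0$ is a leaf and is at distance four from $x_4$,
so its cost is at least four. After the swap $(x_1,x_2)$, the vertices of $S_1$
are within distance three of $x_0$, and all remaining vertices other than $x_0$
are closer than before. So this swap is improving. An equilibrium tree
therefore has diameter at most three. It is a star, or it has two players of
cost two and $n-2$ players of cost three. The PoA is thus at most
$(3n-2)/(2n-1)<3/2$.
\end{proof}

Theorems~\ref{t:small} and~\ref{t:large} are parts (ii) and (iii) of
Theorem~\ref{t:main}, whose proof is now complete.

\section{Conclusion}
\label{s:concl}

We have reproved the theorem of Yoshimura and Yamauchi on pessimistic players
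in trees. Longest paths do most of the work: their ends give the potential
argument for the MAX-SG, and their first vertices supply the improving swaps
when $k \geq 4$.

The convergence proofs use only that the mover's true cost decreases, so they
also cover players with global information. For the same reason they take no
advantage of a small view. It would be interesting to determine the worst-case
number of swaps as a function of both $n$ and $k$.

\begin{thebibliography}{9}

\bibitem{ADHL13}
N.~Alon, E.~D. Demaine, M.~T. Hajiaghayi, and T.~Leighton.
Basic network creation games.
\emph{SIAM Journal on Discrete Mathematics}, 27(2):656--668, 2013.

\bibitem{BGLP16}
D.~Bil\`o, L.~Gual\`a, S.~Leucci, and G.~Proietti.
Locality-based network creation games.
In \emph{Proc. SPAA 2014}, pages 277--286, 2014.

\bibitem{CL15}
A.~Cord-Landwehr and P.~Lenzner.
Network creation games: Think global -- act local.
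In \emph{Proc. MFCS 2015}. Full version: arXiv:1506.02616.

\bibitem{FLMPS03}
A.~Fabrikant, A.~Luthra, E.~Maneva, C.~H. Papadimitriou, and S.~Shenker.
On a network creation game.
In \emph{Proc. PODC 2003}, pages 347--351, 2003.

\bibitem{KL13}
B.~Kawald and P.~Lenzner.
On dynamics in selfish network creation.
In \emph{Proc. SPAA 2013}, pages 83--92, 2013. Full version: arXiv:1212.4797.

\bibitem{L11}
P.~Lenzner.
On dynamics in basic network creation games.
In \emph{Proc. SAGT 2011}, LNCS 6982, pages 254--265, 2011.

\bibitem{YY19}
S.~Yoshimura and Y.~Yamauchi.
Network creation games with local information and edge swaps.
arXiv:1911.04743, 2019.

\end{thebibliography}

\end{document}
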